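# Can the Source–Target Gap Rescue Truncated Feedback?

Claude

*Autonomous unpublished manuscript*

# Regret Exponents for Compute Ladders with Gap-Dependent Bias

## Abstract

A reasoning trace generated at one token budget can be cut and scored at every smaller budget, but those scores may be biased. A recent study argues that truncated scores cannot identify their own bias, and suggests that the bias may vary with the gap between the source and target levels. We determine what an online allocator gains if the bias depends on the two levels *only* through that gap. On a ladder of $K$ levels without contexts, an unknown gap bias of any size and sign is almost free: the minimax regret over $T$ rounds is $\sqrt T$ up to logarithms in $K$ and $T$. With i.i.d. contexts and $d$-dimensional linear qualities, it is not. Among bounds of the form $\mathrm{poly}(d,\log K,\log T)\,T^\alpha$, the best exponent is exactly $2/3$, against $1/2$ for unbiased scores. This holds even when the bias is itself linear in well-conditioned features. Those hard instances come from the Frankl–Wilson construction and use $d\le T^{\epsilon}$, quasi-polynomially many levels, and correlated scores within a trace. If the bias may be nonlinear in the context, order $T^{1/3}$ levels and $\log T$ features suffice.

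## 1 Introduction

An allocator that runs a language model at budget level $k$ can score the prefixes of the resulting trace and obtain an observation for each level $j<k$. Anonymous (2026), called *the source paper* below, studies this free channel when its bias at level $j$ is arbitrary subject to a bound $\delta_j$. Its conclusions are pessimistic. Pooled confidence intervals stop shrinking (its Theorem 8), and truncated observations do not identify their own bias (its Proposition 13).

That paper also points to a possible way forward. Its one significant bias occurs at the largest *source–target gap* $k-j$, and it names the dependence on this gap as a next measurement. On a geometric ladder, the gap records what fraction of the budget had elapsed at the cut. If the bias depended on the levels only through the gap, different sources would share the same biases and could calibrate one another. We grant this hypothesis exactly and ask how far the guarantees then improve.

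**The paper has three results.** All use scores in $[0,1]$ and a cost weight of at most $1/4$ (§3).

1. **Without contexts, gap bias costs only logarithms** (§4). Any set of levels contains $O(\log^2K)$ sources from which all its qualities can be recovered with small noise amplification. This gives $\widetilde O(\sqrt T)$ regret with no bound on the bias.
2. **With contexts, the rate becomes $T^{2/3}$** (§5). Suppose qualities are linear and the gap bias may vary freely with the context. For $d\asymp\log T$, the minimax regret is $\min\{\sqrt{KT},T^{2/3}\}$ up to logarithms. Three features already force $\min\{\sqrt{KT},T^{4/7}\}$.
3. **Making the bias linear does not restore $\sqrt T$** (§6). This is the main result. Even in an exactly specified linear model, regret can be $T^{2/3}/\mathrm{polylog}\,T$ with $d\le T^\epsilon$ and $\log K=\mathrm{polylog}\,T$. The construction uses correlated prefix scores.

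Contexts alone and gap bias alone therefore each permit regret $\mathrm{poly}(d,\log KT)\sqrt T$. Together they do not.

**What is not claimed.** We do not assert that any language model has gap-only bias. Our lower-bound exponents let $K$ grow with $T$; for fixed $K$ and $d$, native pulls alone give $\widetilde O(\sqrt T)$.

## 2 Related Work

**Truncated traces.** We take the ladder, utility and regret from the source paper, and replace its bound on the bias with a structural assumption. Goyal & Ray (2026) report that accuracy at a fixed cap can depend on what the prompt says about the budget, which gives a reason to let the source level matter.

**Graph feedback.** Unbiased nested feedback without contexts has $\widetilde\Theta(\sqrt T)$ regret (Alon et al., 2015). Kocák et al. (2016) allow side observations with zero-mean noise of varying size. Han et al. (2020) and Wen et al. (2024) show that contexts can destroy the benefit of one-sided feedback. On a ladder, the latter prove an $\Omega(\sqrt{KT})$ bound using $K$ tabular contexts in adversarial order. Our contexts are i.i.d. and linear, and our instances would be easy without the bias (Proposition 3).

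**Structured bias.** Sridhar et al. (2026) remove a constant per-arm bias from surrogate rewards. Gaucher et al. (2022) obtain $T^{2/3}$ regret when the played action's own feedback is biased. Here that feedback is always unbiased. Our linear model is a contextual linear partial monitoring problem in the sense of Kirschner et al. (2023). The classification of fixed games by their rate in $T$ does not decide our question, which concerns the dependence on the size of the game.

**Borrowed tools.** Lemma 1 adapts the standard spanning property of maximal dissociated sets (Tao & Vu, 2006). The two polynomials in §6 follow Frankl & Wilson (1981), in the two-field form used by Alon (1998). Related set systems underlie locally decodable codes and private information retrieval (Efremenko, 2012; Dvir & Gopi, 2016). Our contribution is to turn such a system into a bandit instance whose perturbations can be hidden simultaneously in bounded noise. The final testing step is Assouad's method (Yu, 1997).

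## 3 Setup

**Ladder and utility.** There are $K\ge2$ levels. Contexts $x_t$ are i.i.d. from an unknown law and have known features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. Level $k$ has quality
$$q(x,k)=\langle\phi(x),\theta_k\rangle\in[0,1],\qquad \|\theta_k\|_2\le2,$$
and utility $u(x,k)=q(x,k)-\lambda c_k$. The costs $c_k\in[0,1]$ and the weight $\lambda\in[0,1/4]$ are known, and every result holds for every such choice. The learner sees $x_t$ and plays $k_t$. Its regret is
$$\mathbb E\sum_{t\le T}\big[\max_k u(x_t,k)-u(x_t,k_t)\big].$$

**Feedback.** Playing source $k$ at context $x$ reveals scores $Y(1),\dots,Y(k)\in[0,1]$, drawn afresh from a law depending on $(x,k)$. They come from one trace and may be arbitrarily dependent. Their means are
$$\mu(x,k,j)=q(x,j)+h(x,k-j),\qquad h(x,0)=0, \tag{1}$$
where $h$ is unknown.

**Three classes.** We write the minimax regret as

- $\mathcal R^{\rm none}(d,K,T)$ when $h=0$;
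- $\mathcal R^{\rm lin}(d,K,T)$ when each $h(\cdot,i)$ is linear in $\phi$ with coefficient norm at most 2;
- $\mathcal R^{\rm gap}(d,K,T)$ when $h$ is unrestricted.

These three quantities are in increasing order. Put $L=\log_2(2K)$. The constants $c,C>0$ are absolute unless stated otherwise, and tildes hide powers of $\log(2KT)$. All proofs are in the appendices.

## 4 What Does Gap Bias Cost Without Contexts?

**Equal gaps cancel.** Dropping $x$ from (1), we have for example $q(3)=\mu(4,3)-\mu(5,4)+\mu(4,4)$. Long chains of such identities amplify noise. Moreover, a low-regret learner may use only near-optimal sources, and these can form an arbitrary set. The following lemma handles both difficulties.

**Lemma 1 (Few sources suffice).** *Every nonempty $A\subseteq[K]$ contains a set $D$ with $|D|\le6L^2$ and the following property. For each $a\in A$ there are coefficients $\varepsilon_a(k)\in\{-1,0,1\}$, at most $3L$ of them nonzero, and targets $j_a(k)\in[k]$ such that every model (1) satisfies*
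$$q(x,a)=\sum_{k\in D}\varepsilon_a(k)\,\mu\big(x,k,j_a(k)\big). \tag{2}$$
*The sources, coefficients and targets depend only on $A$.*

**Theorem 2 (No contexts).** *Suppose there is one context, and (1) holds up to an error of at most a known $\delta\ge0$ for each pair $(k,j)$. Some algorithm has regret at most*
$$C\Big(\sqrt{TL^3\log(2KT)}+\delta LT\Big).$$
*For $T\ge256$, every algorithm has worst-case regret at least $c\sqrt T$, even when $h=0$ and $\delta=0$.*

**The size of $h$ does not appear.** Only the departure from gap structure produces a linear term. By comparison, a bias of unrestricted form and size can make the free channel constant, which leaves the $\Omega(\sqrt{KT})$ bandit bound for $T\ge K$ (Auer et al., 2002).

## 5 What Contexts Change

We first record that contexts are harmless when scores are unbiased. The source paper states a bound of this kind under context diversity. We include a short proof without that assumption, only as a baseline.

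**Proposition 3 (No bias).** $\mathcal R^{\rm none}(d,K,T)\le C\sqrt{dT}\,\log(2KT)$.

Identity (2) holds at every context, so a fixed set of sources yields unbiased data for the whole ladder. Those sources may be far from optimal, and paying for them gives the next bound.

**Theorem 4 (Upper bound).** $\mathcal R^{\rm gap}(d,K,T)\le C\,(dL^5)^{1/3}\,T^{2/3}$.

**Theorem 5 (Bias that varies freely with the context).** *For $d\ge3$, $K\ge2$ and $T\ge256$,*
$$\mathcal R^{\rm gap}(d,K,T)\ \ge\ c\,\min\Big\{\sqrt{KT},\ T^{\frac{2d-2}{3d-2}}\Big\}.$$

The exponent is $4/7$ at $d=3$. For $d\ge\log T$ the second term has order $T^{2/3}$. Running the algorithm of Abbasi-Yadkori et al. (2011) on native scores, with one confidence set per level, gives $\widetilde O(d\sqrt{KT})$. Hence, for $\log T\le d\le\mathrm{polylog}\,T$,
$$\mathcal R^{\rm gap}(d,K,T)=\widetilde\Theta\big(\min\{\sqrt{KT},\,T^{2/3}\}\big).$$

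## 6 Does a Linear Bias Help?

Theorem 5 gives each context its own bias, so nothing learned about $h$ transfers between contexts. A linear $h$ removes that obstacle. One might then expect about $d\cdot\mathrm{polylog}\,K$ good context–source pairs to calibrate all the others, as in Lemma 1. This expectation is false.

**Theorem 6 (Linear bias).** *For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for all sufficiently large $T$. There is $d\le T^\epsilon$ such that, for every $K\ge\exp((\log T)^{C_\epsilon})$,*
$$\mathcal R^{\rm lin}(d,K,T)\ \ge\ \frac{T^{2/3}}{(\log T)^{C_\epsilon}}.$$
*The hard instances share a known context law with $\mathbb E[\phi\phi^\top]\succeq I/(4d)$, and they satisfy $|h|\le T^{-1/3}$.*

**Mechanism: two ways to be invisible.** We place a separate two-level decision at each of about $T^{1/3}$ contexts. The perturbation that settles the decision at context $a$ is a linear function of the features times a function of the level. Another context $x$ can miss it for either of two reasons:

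- The linear factor vanishes at $x$. This is a condition over $\mathbb R$.
- The level factor is almost periodic under the shift between the two good levels of $x$, so a gap bias absorbs it. This is a condition modulo a prime $p$.

Because the two conditions live in different fields, they can cover every pair $x\ne a$ while both dimensions stay far below the number of contexts.

**Corollary 7 (Exact exponents).** *Call $\alpha$ attainable if, for some $C$, the minimax regret is at most $C(d\log(2KT))^CT^\alpha$ for all $d,K,T$. The least attainable exponents are as follows.*

| Contexts | Bias | Exponent |
|---|---|---|
| none | any function of the gap | $1/2$ |
| i.i.d., linear qualities | none | $1/2$ |
| i.i.d., linear qualities | gap-only, linear in the features | $2/3$ |
| i.i.d., linear qualities | gap-only, arbitrary in the context | $2/3$ |

## 7 Limitations

**The hypothesis is untested.** With one source budget, as in the source paper's measurement, each gap occurs once and (1) places no restriction on the data.

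**Long ladders.** The rates say little about five levels. Theorem 6 uses quasi-polynomial $K$ and growing $d$. We do not determine $\mathcal R^{\rm lin}$ for fixed $d$ or for polynomial $K$.

**Dependence within a trace.** Theorem 6 uses correlated prefix scores, which the source paper's model permits. We make no such claim for independent prefix scores.

**Remaining gaps.** For fixed $d$, the exponents in Theorems 4 and 5 differ. Logarithmic factors are not optimized.

## 8 Conclusion

Gap structure lets truncated scores replace almost all native pulls when there are no contexts. Once the best budget depends on the query, even an exactly linear gap bias raises the best regret exponent from $1/2$ to $2/3$, among bounds polynomial in $d$ and $\log KT$. Confirming the gap hypothesis would therefore not be enough to recover the guarantees of faithful feedback.

## A Proofs of the Upper Bounds

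Throughout, one round costs at most $5/4$ in regret.

### A.1 Proof of Lemma 1

*Step 1: choosing the sources.* Call $E\subseteq[K]$ dissociated if distinct subsets of equal size have distinct sums. Counting pairs (size, sum) gives
$$2^{|E|}\le(K+1)(K^2+1)\le(2K)^3,$$
so $|E|\le3L$.

The blocks $[(3/2)^b,(3/2)^{b+1})$, $b\ge0$, split $[K]$ into at most $2L$ parts. In each block, scan the elements of $A$ in decreasing order. Keep an element if the block's kept set remains dissociated. Let $D$ be the union of the kept sets, so $|D|\le6L^2$. For $a\in D$, use $q(x,a)=\mu(x,a,a)$.

*Step 2: a relation for each rejected level.* If $a$ was rejected, two distinct subsets of equal size had the same sum. After their common elements are deleted, one of them must contain $a$. Thus
$$a+\sum_{k'\in E'}k'=\sum_{k\in E}k,\qquad |E|=|E'|+1,$$
where $E$ and $E'$ are disjoint sets of kept elements of the block, all larger than $a$.

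Let $k_*=\min E$. Pair the elements $k\in E\setminus\{k_*\}$ with the elements $k'\in E'$ in any way, and call each difference $k'-k$ a step. The steps are nonzero and sum to $k_*-a>0$. Each has magnitude at most $\omega=\max(E\cup E')-a$, and $\omega<a/2$ because all these levels share a block.

*Step 3: staying on the ladder.* Start at position $j=a$. While a negative step remains, take a negative step if $j>a-\omega$, and a positive step otherwise. In the second case a positive step exists, because the remaining steps sum to $k_*-j>0$. During this stage the position stays in $(a-2\omega,a]$, so it is at least 1. Then take the remaining positive steps, ending at $k_*$. Every position lies in $[1,k_*]$.

*Step 4: telescoping.* Consider the step of the pair $(k,k')$, from $j$ to $j'=j+k'-k$. We have $j,j'\ge1$ and $k'-j'=k-j\ge0$. Both observations therefore exist and have the same gap, so
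$$\mu(x,k,j)-\mu(x,k',j')=q(x,j)-q(x,j').$$
Sum over the steps and add $\mu(x,k_*,k_*)=q(x,k_*)$. This gives (2), using each element of $E\cup E'$ once. ∎

### A.2 Proof of Theorem 2, upper bound

We use phased elimination, starting from $A_1=[K]$. In phase $r$, put $\epsilon_r=2^{-r}$ and apply Lemma 1 to $A_r$. Play each source
$$n_r=\lceil3L\log(2KT)/\epsilon_r^2\rceil$$
times, and estimate $q(a)$ for $a\in A_r$ by putting the phase's sample means into (2). Let $\omega_r=\epsilon_r+3L\delta$. The set $A_{r+1}$ keeps the levels whose estimated utility is within $2\omega_r$ of the largest.

Each estimate has bias at most $3L\delta$. It is a sum of at most $3Ln_r$ independent terms, each with range $1/n_r$. By Hoeffding's inequality, its error exceeds $\omega_r$ with probability at most $2/(2KT)^2$. There are at most $KT$ estimates, so with probability at least $1-1/T$ none fails.

On that event an optimal level always survives, and every level in $A_{r+1}$ is within $4\omega_r$ of optimal. Since sources belong to $A_r$, a play in phase $r$ costs at most $8\epsilon_r+12L\delta$. For any $\epsilon>0$, the total is at most
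$$12L\delta T+8\epsilon T+\sum_{r:\,\epsilon_r\ge\epsilon}8\epsilon_r\cdot6L^2n_r
\ \le\ 12L\delta T+8\epsilon T+\frac{CL^3\log(2KT)}{\epsilon}.$$
Optimize over $\epsilon$. The failure event adds at most $5/4$. The lower bound is proved in B.2. ∎

### A.3 Proof of Proposition 3

We use a standard decomposition. Fix features $\phi_t$ and responses $\langle\phi_t,\theta\rangle+\zeta_t$, where $\|\theta\|_2\le2$ and the $\zeta_t$ are independent, centered, and each confined to an interval of length $2b$. With $V=I+\sum_t\phi_t\phi_t^\top$, the ridge estimate satisfies
$$\langle\phi,\widehat\theta-\theta\rangle=\phi^\top V^{-1}\sum_t\phi_t\zeta_t-\phi^\top V^{-1}\theta. \tag{3}$$
The first term is $b\|\phi\|_{V^{-1}}$-sub-Gaussian. The second has magnitude at most $2\|\phi\|_{V^{-1}}$.

The algorithm plays the highest surviving level, the usual device for one-sided feedback (Han et al., 2020). Let $A_1(x)=[K]$. Phase $r$ lasts $n=2^r$ rounds and plays $\pi(x)=\max A_r(x)$. Fit level $j$ on the phase's rounds with $\pi(x_t)\ge j$, and let $V_j$ be the regularized Gram matrix. Set
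$$\omega_r(x)=\big(2+\sqrt{\log(2KT)}\big)\,\|\phi(x)\|_{V_{\pi(x)}^{-1}}.$$
The set $A_{r+1}(x)$ keeps the levels of $A_r(x)$ whose estimated utility is within $2\omega_r(x)$ of the largest.

For $j\in A_r(x)$ we have $V_j\succeq V_{\pi(x)}$. The design of a phase does not depend on that phase's scores, so (3) applies with $b=1/2$. For a fresh context $x$, with probability at least $1-1/T$, every estimate for a level in $A_r(x)$ is accurate to $\omega_r(x)$ in all completed phases $r$. A round of phase $r+1$ then costs at most $4\omega_r(x)$.

To bound the width, pool $x$ with the $n$ contexts of phase $r$. Sort them by decreasing $\pi$, breaking ties at random. Let $U_i$ be $I$ plus the Gram matrix of the points preceding point $i$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_i\|\phi_i\|^2_{U_i^{-1}}\le2d\log(n+2).$$
The matrix $V_{\pi(x)}$ dominates the $U_i$ belonging to $x$. By exchangeability,
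$$\mathbb E\|\phi(x)\|^2_{V_{\pi(x)}^{-1}}\le\frac{2d\log(n+2)}{n+1}.$$
Jensen's inequality and a geometric sum over the phases finish the proof. ∎

### A.4 Proof of Theorem 4

Apply Lemma 1 to $A=[K]$. In each of the first $n$ rounds, play a uniformly random $k\in D$. For each level $a$, form the response $|D|\,\varepsilon_a(k)\,Y(j_a(k))$. By (2), its mean given $x$ is $q(x,a)$, and its magnitude is at most $|D|$. Fit all levels by ridge regression with the common matrix $V$, and play greedily afterwards.

For a fresh context with features $\phi$, (3) and the sub-Gaussian maximal inequality give
$$\mathbb E\max_a|\langle\phi,\widehat\theta_a-\theta_a\rangle|\le\big(|D|\sqrt{2\log(2K)}+2\big)\,\mathbb E\|\phi\|_{V^{-1}}.$$
Since $\|\phi\|_{V^{-1}}\le1$, the Sherman–Morrison formula gives $\|\phi\|^2_{V^{-1}}\le2\|\phi\|^2_{(V+\phi\phi^\top)^{-1}}$. The $n+1$ leverages of the pooled sample sum to at most $d$, so exchangeability yields $\mathbb E\|\phi\|^2_{V^{-1}}\le2d/(n+1)$.

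A greedy round costs at most twice the largest estimation error. The regret is therefore at most $C(n+T\sqrt{dL^5/n})$. Take $n=\lceil(dL^5T^2)^{1/3}\rceil$. If this exceeds $T$, the claim is trivial. ∎

## B Proofs of the Lower Bounds

### B.1 A testing lemma

Let the context be uniform on a set $\mathcal X$ of size $M$. Fix distinct levels $k_0$ and $(k_a)_{a\in\mathcal X}$. At context $x$, call $k_0$ and $k_x$ *good* and all other levels *bad*. Let $u_0:\mathcal X\times[K]\to[1/4,1/2]$ equal $1/2$ on good levels and be at most $1/2-g$ on bad levels, where $0<g\le1/4$.

For each $a\in\mathcal X$, take functions $\gamma_a(x,j)$ and $\eta_a(x,i)$ with $\eta_a(x,0)=0$, and put
$$\sigma_a(x,k,j)=\gamma_a(x,j)+\eta_a(x,k-j).$$

**Lemma 8.** *Suppose that $T\ge M^3/g^2$ and that:*

1. *$\gamma_a(x,k_0)=0$ for all $x$, $\gamma_a(x,k_x)=0$ for $x\ne a$, and $\gamma_a(a,k_a)\ge1/2$;*
2. *$|\sigma_a|\le1$, and at each $(x,k,j)$ at most $Z$ of the $\sigma_a$ are nonzero;*
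3. *$|\sigma_a(x,k,j)|\le1/M$ whenever $x\ne a$ and $k$ is good at $x$.*

*Put $\Delta=\sqrt{M/T}/(20Z)$. For each $z\in\{\pm1\}^{\mathcal X}$ there is a law of scores in $[0,1]$ satisfying (1) with*
$$q_z(x,j)=u_0(x,j)+\lambda c_j+\Delta\sum_az_a\gamma_a(x,j),\qquad h_z=\Delta\sum_az_a\eta_a .$$
*Every learner has regret at least $\sqrt{MT}/(160Z)$ on one of these instances.*

*Proof.* The condition on $T$ gives
$$Z\Delta\le g/(20M). \tag{4}$$

*Step 1: the scores.* Let $\nu_a(x,k)=1/M$ if $x\ne a$ and $k$ is good at $x$, and let $\nu_a(x,k)=1$ otherwise. When $k$ is played at $x$, draw independent signs $\xi_a$ with means $4Z\Delta z_a\nu_a(x,k)$. These means have magnitude at most $1/5$. Output
$$Y(j)=u_0(x,j)+\lambda c_j+\frac1{4Z}\sum_a\xi_a\frac{\sigma_a(x,k,j)}{\nu_a(x,k)} .$$
By conditions 2 and 3, the last term has magnitude at most $1/4$, so $Y(j)\in[0,1]$. Its mean is $q_z(x,j)+h_z(x,k-j)$. The map from the signs to the scores does not involve $z$.

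*Step 2: the cost of mistakes.* By condition 1, level $k_0$ has utility exactly $1/2$. The utility of $k_x$ at $x$ differs from $1/2$ by at least $\Delta/2$, with sign $z_x$.

Since $\gamma_a(x,j)=\sigma_a(x,j,j)$, the perturbation moves each utility by at most $Z\Delta$. By (4), a bad level therefore costs at least $g/2\ge\Delta/2$.

Suppose for contradiction that the regret is below $T\Delta/8$ for every $z$. Then under every $z$ the expected number of bad plays is at most $T\Delta/(4g)\le T/M$.

*Step 3: information.* Let $z'$ differ from $z$ only at $a$. Two signs with means $\pm\vartheta$, where $0\le\vartheta\le1/5$, have Kullback–Leibler divergence $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2$. By the chain rule and data processing, the laws of the history satisfy
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})\le48Z^2\Delta^2\,\mathbb E_z\sum_t\nu_a(x_t,k_t)^2\le48Z^2\Delta^2\Big(\frac TM+\frac TM+\frac T{M^2}\Big)<\frac12 .$$
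The three terms account for visits to $a$, bad plays, and all other rounds. By Pinsker's inequality, the total variation distance is at most $1/2$.

*Step 4: averaging.* The context $x_t$ is independent of the past. Given $x_t=a$, the instances $z$ and $z'$ have different unique optimal levels. Averaged over this pair, the learner misses the optimal level with probability at least $1/4$. Each miss costs at least $\Delta/2$. Averaging over $a$ and $z$ and summing over $t$ gives regret at least $T\Delta/8$, a contradiction. Finally, $T\Delta/8=\sqrt{MT}/(160Z)$. ∎

Rounding each score independently to a Bernoulli variable preserves the means and cannot increase the divergence. The lower bounds therefore also hold for binary scores.

### B.2 Proof of Theorem 5

Put $m=d-2$ and
$$M=\min\Big\{K-1,\ \big\lfloor(T/256)^{m/(3m+4)}\big\rfloor\Big\}\ge1 .$$
Balls of radius $M^{-1/m}$ around a maximal $M^{-1/m}$-separated subset of the unit ball of $\mathbb R^m$ cover that ball. By volume, the subset has at least $M$ points. Let $\mathcal X$ consist of $M$ of them, with
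$$\phi(x)=(1,x,\|x\|_2^2)/\sqrt3.$$

Take $k_0=1$, and let the $k_a$ enumerate $\{2,\dots,M+1\}$. Define
$$u_0(x,k_0)=\tfrac12,\qquad u_0(x,k_a)=\tfrac12-\tfrac1{16}\|x-a\|_2^2,$$
and set $u_0=1/4$ on all remaining levels. We may take $g=M^{-2/m}/16$, and then $T\ge M^3/g^2$.

The perturbations are
$$\gamma_a(x,j)=\mathbf 1\{j=k_a\},\qquad \eta_a(x,i)=-\mathbf 1\{i=k_x-k_a\text{ and }i\ge1\}.$$
Condition 1 is immediate, and condition 2 holds with $Z=2$. For condition 3, let $x\ne a$. Source $k_0=1$ reveals only $j=1$, where $\sigma_a=0$. At source $k_x$, the two indicators cancel if $k_a<k_x$, and both vanish for all $j\le k_x$ if $k_a>k_x$.

Each $q_z(\cdot,j)$ is linear in $\phi$. Its coefficient norm is at most $\sqrt3\,(0.8^2+8^{-2}+16^{-2})^{1/2}<2$. Lemma 8 gives regret at least $\sqrt{MT}/320$. Since
$$\frac12+\frac m{2(3m+4)}=\frac{2d-2}{3d-2},$$
the theorem follows.

Taking $M=1$ instead gives a single context and $h=0$. This proves the lower bound in Theorem 2. ∎

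### B.3 Proof of Theorem 6

Fix a prime $p$ with $H(1/p)\le\epsilon$, where $H$ is the binary entropy function. Let $w$ be the largest integer with $16w^28^w\le T$. For large $T$ we have $w\ge p$. Put
$$\mathcal X=\{0,1\}^w,\qquad M=2^w,\qquad s=\lfloor w/p\rfloor,$$
and let $\rho$ denote Hamming distance.

*Step 1: two polynomials.* For $a,x\in\mathcal X$, define
$$P_a(x)=1-\rho(a,x)^{p-1}\in\mathbb F_p,\qquad Q_a(x)=\prod_{i=1}^s\Big(1-\frac{\rho(a,x)}{ip}\Big)\in\mathbb R .$$
Both equal 1 at $x=a$. Let $x\ne a$. If $p\nmid\rho(a,x)$, then $P_a(x)=0$ by Fermat's little theorem. Otherwise $\rho(a,x)\in\{p,2p,\dots,sp\}$, and $Q_a(x)=0$. Hence
$$x\ne a\ \text{ and }\ Q_a(x)\ne0\quad\Longrightarrow\quad P_a(x)=0. \tag{5}$$

Also $|Q_a|\le1$. To see this, put $y=\rho(a,x)/p$ and $l=\lfloor y\rfloor\le s$. Then $\prod_{i=1}^s|i-y|\le l!\,(s-l)!\le s!$.

The distance $\rho(a,x)$ is affine in $x$ with integer coefficients. So on $\mathcal X$, the functions $P_a$ and $Q_a$ are multilinear polynomials of degrees at most $p-1$ and $s$. Let
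$$e(x)=\Big(\prod_{i\in I}x_i\Big)_{|I|\le p-1}\in\{0,1\}^n,\qquad n\le(w+1)^{p-1},$$
and choose $f_a\in\mathbb F_p^n$ with $P_a(x)=f_a^\top e(x)$.

*Step 2: cosets with small overlap.* This step keeps $Z$ small, so that bounded noise can hide all $M$ perturbations at once. Put $r=w+1$ and $N=nr$. Identify $\mathbb Z^N$ with the $n\times r$ integer matrices, and define the additive maps
$$\Lambda_a(y)=f_a^\top y\bmod p\ \in\mathbb F_p^r.$$
Given nonzero row vectors $\tau_a\in\mathbb F_p^r$, let $\mathcal C_a=\{y\in\mathbb Z^N:\Lambda_a(y)=\tau_a\}$.

We claim that the $\tau_a$ can be chosen so that every $y$ lies in at most $Z_0=3pN$ of the sets $\mathcal C_a$. Choose them independently and uniformly among the nonzero vectors. For fixed $y$, the events $y\in\mathcal C_a$ are independent, each of probability at most $1/(p^r-1)\le1/M$. At least $Z_0$ of them occur with probability at most
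$$\binom M{Z_0}M^{-Z_0}\le\frac1{Z_0!}\le(3/Z_0)^{Z_0}<p^{-N}.$$
Membership depends only on $y\bmod p$, which takes $p^N$ values. A union bound proves the claim. Fix such a choice.

Represent $\tau_x$ with entries in $\{0,\dots,p-1\}$, and let $v_x=e(x)\tau_x\in\mathbb Z^N$ be the outer product. Then
$$\Lambda_a(v_x)=P_a(x)\,\tau_x,\qquad \|v_x\|_\infty<p. \tag{6}$$
The nonzero rows of $v_x$ form the support of $e(x)$, which is nonempty and determines $x$. So the $v_x$ are distinct and nonzero.

*Step 3: placing the cosets on the ladder.* Put $W=pM$, $B=4W+1$ and $\iota(y)=\sum_{i=1}^Ny_iB^{i-1}$. Let $k_0=(B^N+1)/2$. By balanced base-$B$ expansion, $y\mapsto k_0+\iota(y)$ is a bijection from the cube $\|y\|_\infty\le2W$ onto $[B^N]$. Assume $K\ge B^N$, and set $k_x=k_0+\iota(v_x)$.

Define $G_a:\mathbb Z\to[0,1]$ by
$$G_a\big(k_0+\iota(y)\big)=\mathbf 1\{y\in\mathcal C_a\}\,\big(1-\|y\|_\infty/W\big)_+\qquad(\|y\|_\infty\le2W),$$
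and $G_a=0$ outside $[B^N]$. These functions have three properties.

- **(a)** $G_a(k_0)=0$ and $G_a(k_a)\ge1/2$. Indeed, $0\notin\mathcal C_a$, while (6) gives $v_a\in\mathcal C_a$ and $\|v_a\|_\infty/W\le1/M$.
- **(b)** At each integer, at most $Z_0$ of the $G_a$ are nonzero. This is Step 2.
- **(c)** If $P_a(x)=0$, then $G_a(k_x)=0$, and $|G_a(j)-G_a(j-k_x+k_0)|\le1/M$ for all $j\in\mathbb Z$.

To prove (c), note that (6) gives $\Lambda_a(v_x)=0$. Thus $v_x\notin\mathcal C_a$ and $\mathcal C_a+v_x=\mathcal C_a$. Suppose one of the two values in the difference is nonzero. Its digit vector $y$ has $\|y\|_\infty<W$. The other argument then has digit vector $y\pm v_x$, which is still in the cube and in $\mathcal C_a$. The two values differ by at most $\|v_x\|_\infty/W\le1/M$.

*Step 4: the instances.* Define
$$u_0(x,k_0)=\tfrac12,\qquad u_0(x,k_a)=\tfrac12-\frac{\rho(a,x)}{4w},$$
and set $u_0=1/4$ on all remaining levels. Then $g=1/(4w)$, and $T\ge M^3/g^2$ by the choice of $w$. Take
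$$\gamma_a(x,j)=Q_a(x)G_a(j),\qquad \eta_a(x,i)=-Q_a(x)G_a(k_0-i).$$
By (a), $\eta_a(x,0)=0$. The resulting change in the mean scores is
$$\sigma_a(x,k,j)=Q_a(x)\big[G_a(j)-G_a(j-k+k_0)\big].$$

We check the conditions of Lemma 8.

1. Condition 1 follows from (a), (c) and (5).
2. Condition 2 holds with $Z=2Z_0$, by (b) and $|Q_a|\le1$.
3. For condition 3, the bracket vanishes when $k=k_0$. When $k=k_x$ and $x\ne a$, either $Q_a(x)=0$, or (5) and (c) bound the bracket by $1/M$.

*Step 5: linearity and norms.* Let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. Use the features $\phi(x)=(\sqrt{\pi_I}\,\chi_I(x))_{|I|\le s}$, of dimension
$$d=\sum_{i\le s}\binom wi\le2^{H(1/p)w}\le T^\epsilon .$$
The weights are $\pi_\emptyset=1/2$, $\pi_I=1/(4w)$ for singletons, and $\pi_I=1/(4d)$ otherwise. Then $\|\phi\|_2\le1$ and $\mathbb E[\phi\phi^\top]=\mathrm{diag}(\pi)\succeq I/(4d)$.

A function $F=\sum_{|I|\le s}\widehat F_I\chi_I$ is linear in $\phi$, with squared coefficient norm $\sum_I\widehat F_I^2/\pi_I$. Each function $u_0(\cdot,j)+\lambda c_j$ has constant coefficient in $[0,3/4]$, singleton coefficients of magnitude at most $1/(8w)$, and no others. Its norm is at most $(9/8+1/16)^{1/2}<1.1$.

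By Parseval's identity and $|Q_a|\le1$, each $Q_a$ has norm at most $2\sqrt d$. By (b), (4) and $d\le M$, the perturbation of $q_z(\cdot,j)$ and the function $h_z(\cdot,i)$ each have norm at most
$$2\Delta Z_0\sqrt d=Z\Delta\sqrt d\le1/20.$$
All the instances therefore belong to the linear class. Moreover, $|h_z|\le Z\Delta\le\sqrt{M/T}\le T^{-1/3}$.

*Step 6: sizes.* We have $w\le\log_2T$ and $N\le(w+1)^p$. Hence
$$Z=O_p\big((\log T)^p\big),\qquad \log(B^N)=O_p\big((\log T)^{p+1}\big).$$
The maximality of $w$ gives $M\ge c\,(T/\log^2T)^{1/3}$. By Lemma 8, the minimax regret is at least
$$\frac{\sqrt{MT}}{160Z}\ \ge\ \frac{c_p\,T^{2/3}}{(\log T)^{p+1/3}},$$
where $c_p>0$ depends only on $p$. Taking $C_\epsilon=p+2$ proves the theorem for all sufficiently large $T$. ∎

### B.4 Proof of Corollary 7

The first two rows follow from Theorem 2 and Proposition 3. The lower bound of Theorem 2 applies to both, since its instances have one context and no bias.

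Theorem 4 shows that $2/3$ is attainable in the last two rows. Suppose some $\alpha<2/3$ were attainable in either, with constant $C$. Apply Theorem 6 with $\epsilon<(2/3-\alpha)/C$ and $K=\lceil\exp((\log T)^{C_\epsilon})\rceil$. This would give
$$T^{2/3}\le T^{\alpha+C\epsilon}\,\mathrm{polylog}\,T$$
for all large $T$, which is false. ∎
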